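\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }
\newcommand{\ihead}[1]{\par\smallskip\noindent\emph{#1}\ }

\begin{document}
\title{A note on the strong consistency of M-estimates in linear models with stationary errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract} We determine how much serial dependence a convex M-estimate tolerates if it is to be strongly consistent for every design with maximal leverage $O(n^{-1})$. For stationary errors with an integrable score, a decreasing bound $\phi(n)$ on the covariances of the level indicators suffices when $\sum\phi(n)/(n\log n)<\infty$. This condition is sharp, even for ergodic errors. We also find the exact spectral condition for least squares and a necessary and sufficient condition for functions of a Gaussian sequence. For any larger order of leverage, consistency can fail for strongly mixing errors.

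\noindent\textbf{MR(2010) Subject Classification} 62F12, 62J05, 60F15, 37A30
\bigskip

Let the observations follow the regression
\begin{equation}
Y_i=x_i'\beta_0+e_i,\qquad i=1,2,\ldots,n,
\end{equation}
with nonrandom $x_i\in\mathbb{R}^p$ and a strictly stationary error sequence $\{e_i,i\in\mathbb{Z}\}$ whose marginal distribution function is $F$. Given a convex loss $\rho$ that is not monotone, an M-estimate $\hat\beta_n$ is any minimizer of
\begin{equation}
\sum_{i=1}^n\rho(Y_i-x_i'\beta).
\end{equation}
Least squares, Huber regression and quantile regression are all of this form. Let $\psi(u)$ be a subgradient of $\rho$ at $u$, and put $G(u)=\E\psi(e_1+u)$. The matrix $S_n=\sum_{i\le n}x_ix_i'$ is taken to be invertible for $n\ge n_0$, and $d_n=\max_{i\le n}x_i'S_n^{-1}x_i$ is the maximal leverage.

Wang and Hu (2015) removed a moment assumption from a theorem of Zhao (2002) and arrived at the following statement.

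\head{Theorem A.} Let the errors be i.i.d. Suppose that, for some $\Delta,C_1>0$, the increments of $\psi$ over intervals shorter than $\Delta$ are bounded, $G(0)=0$, and $|G(u)|\ge C_1|u|$ for $|u|<\Delta$. Then
\begin{equation}
\hat\beta_n\to\beta_0\ \text{ a.s. for every $p$ and every design with } d_n=O(n^{-1}).\tag{C}
\end{equation}

Theorem A needs only a first moment, so it is a regression form of Kolmogorov's strong law. By Birkhoff's theorem, that law holds for all ergodic sequences. For which stationary errors does (C) hold? The difficulty is that the design may follow a different pattern at each time scale, and the errors must eventually be nearly orthogonal to all of these patterns.

We weaken the assumptions on the loss to integrability and identifiability: for some $\Delta>0$,
\begin{equation}
\E|\psi(e_1+u)|<\infty\ \text{ and }\ uG(u)>0\qquad\text{for }0<|u|\le\Delta.\label{id}
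\end{equation}
For the converse statements we exclude degenerate cases by assuming that
\begin{equation}
G\text{ is continuous at }0\quad\text{and}\quad P(\psi(e_1)\neq0)>0.\label{nd}
\end{equation}
Dependence is measured by $r_t(n)=P(e_0\le t,\,e_n\le t)-F(t)^2$.

\head{Theorem 1.} Assume (\ref{id}).

(i) Suppose that for each $t$ there is a nonincreasing $\phi\ge0$ such that $r_t(n)\le\phi(n)$ for $n\ge1$ and
\begin{equation}
\sum_{n=2}^\infty\frac{\phi(n)}{n\log n}<\infty.\label{ser}
\end{equation}
Then (C) holds.

(ii) Let $\rho$ and $F$ also satisfy (\ref{nd}). Let $\phi(n)\downarrow0$ violate (\ref{ser}), with $\phi(n)\ge1/\log n$ for large $n$. Then there are an ergodic stationary sequence with marginal $F$ and a design with $p=1$, $x_i=\pm1$, such that $\sup_t|r_t(n)|\le\phi(n)$ for large $n$ and $\hat\beta_n$ is not strongly consistent.

\ihead{Remark 1.} Thus covariances of order $(\log\log n)^{-1-\varepsilon}$ are always harmless, while order $(\log\log n)^{-1}$ can destroy consistency. The lower bound on $\phi$ in (ii) is mild, since $1/\log n$ satisfies (\ref{ser}). The usual second moment argument for bounded variables requires $\sum\phi(n)/n<\infty$ (see Lyons, 1988). The gain here comes from stationarity. The series (\ref{ser}) also occurs in the work of Lyons (1986) on non-normal numbers.

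\medskip
Behind Theorem 1 is a condition on spectra. Let $\sigma_t$ be the spectral measure of $\{I(e_i\le t)-F(t)\}$ on $\T=\mathbb{R}/\mathbb{Z}$. A subset of $\T$ is \emph{microscopic} (Appell, D'Aniello and V\"ath, 2001) if for every $\varepsilon>0$ it can be covered by arcs $J_1,J_2,\ldots$ of lengths $|J_m|\le\varepsilon^m$.

\head{Theorem 2.} (i) If (\ref{id}) holds and every $\sigma_t$ vanishes on microscopic sets, then (C) holds.

(ii) Let $\rho(u)=u^2$, and let $\sigma$ be a finite symmetric measure on $\T$. Then (C) holds for all centred stationary error sequences with spectral measure $\sigma$ if and only if $\sigma$ vanishes on microscopic sets.

\ihead{Remark 2.} If the remote past of the errors is trivial, each $\sigma_t$ has a density. So (C) holds, with no rate of dependence and no further moment, for all stationary strongly mixing errors and for all causal functions $e_i=g(\ldots,\epsilon_{i-1},\epsilon_i)$ of an i.i.d. sequence. Among earlier papers, Berlinet, Liese and Vajda (2000) treat strong mixing when the empirical distribution of the design converges, and Wang et al. (2013) treat $\tilde\varphi$-mixing. Wu (2007) obtains almost sure rates for causal errors under different design conditions, assuming summable dependence coefficients and $\E\psi(e_1)^2<\infty$.

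The closest result in ergodic theory is that of Conze (1973): under Lebesgue spectrum, ergodic averages converge a.s. along every sequence of positive lower density. Lemmas 4 and 6 below extend this to all spectral measures that vanish on microscopic sets. Related exceptional sets in uniform distribution were studied by Erd\H{o}s and Taylor (1957) and Kahane (1964).

\medskip
Theorems 1 and 2 are sharp over classes of errors, and the example used for Theorem 2(ii) need not be ergodic. For functions of a Gaussian sequence we can decide (C) for each individual sequence. Let $\{\xi_i\}$ be stationary Gaussian with mean 0 and variance 1. Let $n\Lambda_n(m)$ be the sum of the $\min(m,n)$ largest eigenvalues of the covariance matrix of $(\xi_1,\ldots,\xi_n)$.

\head{Theorem 3.} Let $e_i=g(\xi_i)$ with $g$ Borel, and assume (\ref{id}) and (\ref{nd}). Then (C) holds if and only if
\begin{equation}
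\Lambda_n(\lceil\log\log n\rceil)\to0.\label{ga}
\end{equation}
In particular, (C) holds whenever $\E\xi_0\xi_n\to0$.

\ihead{Remark 3.} Condition (\ref{ga}) says that the first $\log\log n$ principal components explain a vanishing fraction of the variance. It involves neither $\rho$ nor $g$. Ergodicity does not imply it. Indeed, an atomless spectral measure gives an ergodic Gaussian sequence, and if the measure is carried by at most $\log k$ dyadic arcs of length $2^{-k}$ for infinitely many $k$, then (\ref{ga}) fails by (\ref{kf}) below.

\medskip
Finally, the order $n^{-1}$ in Theorem A is exactly the order for which no rate of mixing is needed.

\head{Theorem 4.} Let $\rho$ and $F$ satisfy (\ref{id}) and (\ref{nd}), and let $\tau_n\to\infty$. There are a stationary strongly mixing sequence with marginal $F$ and a design with $p=1$, $x_i\in\{0,1\}$ and $d_n=O(\tau_n/n)$, such that $\hat\beta_n$ is not strongly consistent.

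\ihead{Proof.} The four theorems are proved in the Appendix.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix}

We take $\beta_0=0$, and $C$ denotes absolute constants. Put $\chi(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, $\hat\mu(n)=\int\chi(n\theta)\,d\mu$ and $B_k=\{i:2^{k-1}<i\le2^k\}$. Let $\mathcal{D}_k$ be the partition of $\T$ into half-open dyadic arcs of length $2^{-k}$. Put $N_j=2^{2^j}$. For nonincreasing $\phi\ge0$, condition (\ref{ser}) is equivalent to $\sum_j\phi(N_j)<\infty$. The first three lemmas are known.

\head{Lemma 1.} (i) (M\'oricz, 1976) If $u_j\ge0$ and $\E(V_l-V_k)^6\le(\sum_{k\le j<l}u_j)^2$ for all $k<l$, then $\E\sup_k(V_k-V_1)^6\le C(\sum_ju_j)^2$.

(ii) (Janson, 1997, Chapter 5) A polynomial $Q$ of degree at most 2 in jointly Gaussian variables satisfies $\E Q^6\le C(\E Q^2)^3$.

(iii) (Boucheron, Lugosi and Massart, 2013, Chapter 5) If $Z$ is a standard normal vector and $f$ is $L$-Lipschitz, then $P(|f(Z)-\E f(Z)|>\varepsilon)\le2\exp\{-\varepsilon^2/(2L^2)\}$.

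\head{Lemma 2} (the large sieve; cf. Gallagher, 1967). For a finite measure $\mu$ on $\T$ and $Q(\theta)=\sum_{i=1}^{2^k}a_i\chi(i\theta)$,
\[
\int|Q|^2d\mu\le14\cdot2^k\max_{I\in\mathcal{D}_k}\mu(I)\sum_i|a_i|^2.
\]
\ihead{Proof.} Sum $\sup_I|Q|^2\le2^k\int_I|Q|^2d\theta+2\int_I|QQ'|d\theta$ over $I\in\mathcal D_k$, and use $\|Q'\|_2\le2\pi2^k\|Q\|_2$.

\head{Lemma 3.} If $w_i\ge0$, $\sum w_i=\infty$ and $P(A_i)\ge c>0$, then $P(\sum w_iI(A_i)=\infty)\ge c$.

\ihead{Proof.} Otherwise some event $\Omega_0=\{\sum w_iI(A_i)\le M\}$ has probability greater than $1-c$, and $M\ge\sum w_iP(A_i\cap\Omega_0)=\infty$.

\medskip
Call an integrable stationary sequence $\{X_i\}$, real or complex, \emph{good} if
\[
2^{-k}\sum_{i\in B_k}a_iX_i\to0\quad\text{a.s.}
\]
for every bounded sequence of constants $a_i$. Real and complex constants give the same notion.

\head{Lemma 4.} (i) If $\{X_i\}$ is good and $\{a_{ki}\}$ is a bounded array of constants, then $2^{-k}\max_{n\le2^k}|\sum_{i\le n}a_{ki}X_i|\to0$ a.s.

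(ii) Let $\{Z_i\}$ be stationary, with values in any measurable space. The functions $f$ for which $\{f(Z_i)\}$ is good form a closed subspace of $L^1$ of the law of $Z_1$.

(iii) In the definition of a good sequence it suffices to take $a_i=\pm1$.

\ihead{Proof.} By Birkhoff's theorem, $n^{-1}\sum_{i\le n}|X_i|\to M$ a.s., where $\E M=\E|X_1|$. Hence
\[
\E\limsup_k\Big|2^{-k}\sum_{i\in B_k}a_iX_i\Big|\le\sup_i|a_i|\;\E|X_1|.
\]
This gives (ii). It also gives (iii), because each sequence in $[-1,1]$ has the form $\sum_{j\ge1}2^{-j}s^{(j)}$ with sign sequences $s^{(j)}$.

For (i), fix $j\ge0$. The rule $a_i=a_{ki}$ for $i\in B_{k-j}$ defines one bounded sequence, so $2^{-k}\sum_{i\in B_{k-j}}a_{ki}X_i\to0$ a.s. Sum over $j<r$. The omitted terms $i\le2^{k-r}$ contribute at most $2^{-r}M\sup|a_{ki}|$ in the limit, so $2^{-k}\sum_{i\le2^k}a_{ki}X_i\to0$ a.s. Now apply this to the arrays $a_{ki}I(i\le l2^{k-r})$, $l\le2^r$. Between consecutive points $l2^{k-r}$ the sum of the $|X_i|$ is $(2^{-r}M+o(1))2^k$. Letting $r\to\infty$ proves (i).

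\head{Lemma 5.} Assume (\ref{id}).

(i) If $\{I(e_i\le t)-F(t)\}$ is good for every $t$, then (C) holds. For $\rho(u)=u^2$ it suffices that $\{e_i\}$ is good.

(ii) If (\ref{nd}) holds and $\{\psi(e_i)\}$ is not good, then $\hat\beta_n$ is not strongly consistent for some design with $p=1$ and $x_i=\pm1$.

\ihead{Proof.} (i) Let $d_n=O(n^{-1})$. Since $x_ix_i'\le d_nS_n$ for $i\le n$, we have $S_{n_0}\le n_0d_nS_n$ and $S_{n-1}\ge(1-d_n)S_n$. Put $N=2^k$ and $z_{ki}=N^{1/2}S_N^{-1/2}x_i$ for $i\le N$. Then there are $c,K>0$ such that, for large $k$, all $n\in B_k$ and all unit vectors $\gamma$,
\begin{equation}
S_N\ge cNI_p,\qquad S_n\ge cS_N,\qquad\|z_{ki}\|\le K,\qquad\sum_{i\le n}(z_{ki}'\gamma)^2\ge cN.\label{des}
\end{equation}
For least squares this gives $\|\hat\beta_n\|\le c^{-3/2}N^{-1}\|\sum_{i\le n}z_{ki}e_i\|$, and Lemma 4(i) applies.

In general, put $h(y,u)=\rho(y+u)-\rho(y)$ and $H(u)=\E h(e_1,u)=\int_0^uG$. On $[-\Delta,\Delta]$ the function $h(y,\cdot)$ has Lipschitz constant $L(y)=|\psi(y-\Delta)|+|\psi(y+\Delta)|$, and $\E L(e_1)<\infty$. Step functions are dense in $L^1(F)$, so by Lemma 4(ii) each sequence $\{h(e_i,u)-H(u)\}$, $|u|\le\Delta$, is good. Fix $0<\varepsilon\le\Delta/K$. We claim that
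\begin{equation}
N^{-1}\max_{n\le N}\sup_{\|\gamma\|=1}\Big|\sum_{i\le n}\{h(e_i,-\varepsilon z_{ki}'\gamma)-H(-\varepsilon z_{ki}'\gamma)\}\Big|\to0\quad\text{a.s.}\label{ulln}
\end{equation}
Round $\gamma$ to a finite $\eta$-net of the sphere, and then round $-\varepsilon z_{ki}'\gamma$ to a finite $\eta$-net of $[-\Delta,\Delta]$. This changes the left side by at most $(1+\Delta)\eta N^{-1}\sum_{i\le N}\{L(e_i)+\E L(e_1)\}$, and the average here converges a.s. For each point of the first net, the rounded sum splits into finitely many sums $\sum_{i\le n}a_{ki}\{h(e_i,u)-H(u)\}$ with constants $a_{ki}\in\{0,1\}$. Apply Lemma 4(i) and let $\eta\to0$ to get (\ref{ulln}).

By (\ref{des}), at least $cN/(2K^2)$ indices $i\le n$ satisfy $(z_{ki}'\gamma)^2\ge c/2$. By (\ref{id}), therefore, $\sum_{i\le n}H(-\varepsilon z_{ki}'\gamma)\ge c'N$ with $c'>0$ free of $n$ and $\gamma$. The function $\beta\mapsto\sum_{i\le n}h(e_i,-x_i'\beta)$ is convex and vanishes at 0. Almost surely, for large $k$ and all $n\in B_k$, it is positive on the ellipsoid $\{\varepsilon N^{1/2}S_N^{-1/2}\gamma:\|\gamma\|=1\}$. As in Zhao (2002) and Wang and Hu (2015), all minimizers then lie inside the ellipsoid. Thus $\|\hat\beta_n\|\le\varepsilon c^{-1/2}$, and $\varepsilon$ is arbitrary.

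(ii) Let $x_i=\pm1$ and suppose that $\hat\beta_n\to0$ a.s. If $|\hat\beta_n|<\varepsilon$, convexity gives
\[
\sum_{i\le n}x_i\psi(e_i-\varepsilon x_i)\le0\le\sum_{i\le n}x_i\psi(e_i+\varepsilon x_i).
\]
The sum $\sum_{i\le n}x_i\psi(e_i)$ lies between the same two quantities, and their difference is $\sum_{i\le n}\{\psi(e_i+\varepsilon)-\psi(e_i-\varepsilon)\}$. By Birkhoff's theorem,
\[
\E\limsup_n\Big|n^{-1}\sum_{i\le n}x_i\psi(e_i)\Big|\le G(\varepsilon)-G(-\varepsilon),
\]
and the right side tends to 0 with $\varepsilon$. So consistency for all sign designs would make $\{\psi(e_i)\}$ good, by Lemma 4(iii).

\medskip
Let $\{X_i\}$ be real, centred, stationary and square integrable, with spectral measure $\sigma$. For a symmetric Borel set $A\subset\T$, let $X_i^A$ correspond to $\chi(i\theta)I(\theta\in A)$ under the isometry $X_i\mapsto\chi(i\theta)$. Then $X_i^A$ is a fixed real function of $(X_{i+j})_{j\in\mathbb{Z}}$. Its spectral measure is the restriction of $\sigma$ to $A$, and $X_i=X_i^A+X_i^{A^c}$.

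\head{Lemma 6.} If $\sigma$ vanishes on microscopic sets, then $\{X_i\}$ is good.

\ihead{Proof.} We first show that $\sigma(\limsup_kI_k)=0$ for every choice of arcs $I_k\in\mathcal{D}_k$. Fix $r\ge1$, and choose $k_m$ uniformly from $\{mr+1,\ldots,mr+r\}$, independently for $m\ge1$. Each point of $\limsup I_k$ lies a.s. in $O_r=\bigcup_mI_{k_m}$. By Fubini's theorem, for some choice $O_r$ contains $\sigma$-almost all of $\limsup I_k$. Since $|I_{k_m}|\le(2^{-r})^m$, the set $\bigcap_rO_r$ is microscopic, and the assertion follows.

Let $\eta>0$. There is a $K$ such that $\sigma(\bigcup_{k\ge K}I_k)\le\eta$ for \emph{every} choice of $I_k\in\mathcal{D}_k$. Otherwise we could find infinitely many disjoint finite ranges of $k$, each with a union of measure greater than $\eta$. Together they would give $\sigma(\limsup I_k)\ge\eta$.

Now choose $I_K,I_{K+1},\ldots$ successively so that $I_k$ maximizes $\sigma(I\setminus\bigcup_{K\le j<k}I_j)$ over $I\in\mathcal{D}_k$. Let $A$ be the complement of $\bigcup_{k\ge K}\{I_k\cup(-I_k)\}$. Then $\sigma(A^c)\le2\eta$ and
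\[
\sum_{k\ge K}\max_{I\in\mathcal{D}_k}\sigma(A\cap I)\le\sum_{k\ge K}\sigma\Big(I_k\setminus\bigcup_{K\le j<k}I_j\Big)\le\eta.
\]
By Lemma 2, $\sum_k\E|2^{-k}\sum_{i\in B_k}a_iX_i^A|^2<\infty$ for bounded $a_i$, so $\{X_i^A\}$ is good. Since $\E|X_1-X_1^A|\le(2\eta)^{1/2}$, Lemma 4(ii) shows that $\{X_i\}$ is good.

\head{Lemma 7.} Let $\sigma$ be finite and symmetric, with $\hat\sigma(n)\le\phi(n)$ for $n\ge1$, where $\phi\ge0$ is nonincreasing. If $A$ is a union of $m$ arcs of length at most $512^{-m}$, then
\begin{equation}
\sigma(A)\le2\{2^{-m}\sigma(\T)+\phi(2^m)\}.\label{dir}
\end{equation}
If (\ref{ser}) holds, then $\sigma$ vanishes on microscopic sets.

\ihead{Proof.} We use Dirichlet's box principle. Pick a point $\theta_j$ in the $j$th arc, and cut $\T^m$ into $8^m$ cubes of side $1/8$. Among the integers $n=2^ml$, $1\le l\le16^m$, there is a set $Q$ of $2^m$ for which the points $(n\theta_1,\ldots,n\theta_m)$ lie in one cube. Since $32^m512^{-m}\le1/16$, for each $\theta\in A$ the points $n\theta$, $n\in Q$, lie in an arc of length $1/4$. Hence $|2^{-m}\sum_{n\in Q}\chi(n\theta)|^2\ge1/2$ on $A$. Integration gives $\sigma(A)\le2\cdot4^{-m}\sum_{n,n'\in Q}\hat\sigma(n-n')$, and (\ref{dir}) follows.

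Cover a microscopic set with $\varepsilon=512^{-2^l}$. Apply (\ref{dir}) to the first $2^l$ arcs and, for each $j\ge l$, to the arcs with indices in $(2^j,2^{j+1}]$. The set has measure at most $4\sum_{j\ge l}\{\sigma(\T)/N_j+\phi(N_j)\}$, which tends to 0 as $l\to\infty$.

\head{Lemma 8.} Let $\phi\ge0$ be nonincreasing and violate (\ref{ser}). For every $\varepsilon>0$ there is a probability measure $\nu$, carried by finitely many arcs $J_1,\ldots,J_T$ with $|J_t|\le\varepsilon^t$, such that
\[
|\hat\nu(n)|\le\phi(n^4)+n^{-1/2}\qquad(n\ge2).
\]
\ihead{Proof.} We may take $\varepsilon=1/N_a$. For $2^j$ independent uniform points $\theta_s$, Hoeffding's inequality gives
\[
P\Big(\Big|2^{-j}\sum_s\chi(n\theta_s)\Big|>4\{2^{-j}\log(2n)\}^{1/2}\Big)\le4(2n)^{-4}.
\]
These bounds sum over $n\ge1$ to less than 1, so we can fix points for which none of the events occurs. Let $\nu_j$, $j\ge0$, be their empirical measure convolved with the uniform law on $[0,1/N_{j+a+1}]$. It is carried by $2^j$ arcs of length $\varepsilon^{2^{j+1}}$, which we number $2^j,\ldots,2^{j+1}-1$. Moreover,
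\[
|\hat\nu_j(n)|\le\min\big[1,\ 4\{2^{-j}\log(2n)\}^{1/2},\ N_{j+a+1}/n\big].
\]
Let $N_h\le n<N_{h+1}$. For $j\le h-a-2$ the third bound is at most $n^{-1/2}$. For $j>h$ the second is at most $8\cdot2^{(h-j)/2}$, and these numbers sum to less than 20. Hence $\sum_{j\ge h-a-1}|\hat\nu_j(n)|\le a+22$.

Put $w_j=\phi(N_{j+a+4})/(a+22)$. For $j\ge h-a-1$ we have $w_j\le\phi(n^4)/(a+22)$, because $N_{h+3}\ge n^4$. Since $\sum w_j=\infty$, some finite sum $W=\sum_{j\le j_1}w_j$ is at least 1. Take $\nu=W^{-1}\sum_{j\le j_1}w_j\nu_j$.

\medskip
\ihead{Proof of Theorem 1.} Since $\hat\sigma_t(n)=r_t(n)$, part (i) follows from Lemmas 7, 6 and 5(i).

For (ii) we build a random phase in stages. Each stage has so few approximate shapes that a deterministic sequence can try all of them, one on each block $B_k$.

We define integers $0=k_0<k_1<\cdots$, distinct primes $p_j$, and functions $c_j:\mathbb{Z}\to\T$ of period $p_j$. Let the $R_j$ be independent and uniform modulo $p_j$, and put
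\[
\ell_j=2^{k_{j-1}+j},\qquad P_j=p_1\cdots p_{j-1}\ell_j,\qquad y_j(i)=c_j(R_j+i)-c_j(R_j).
\]
At stage $j$, take $\nu$ and $J_1,\ldots,J_T$ from Lemma 8 with $\varepsilon=2^{-P_j}/\ell_j$. Set $k_j=k_{j-1}+TP_j$ and $L=\ell_{j+1}^2$. By the law of large numbers there is a list $\theta_1,\ldots,\theta_M$ in $\bigcup_tJ_t$ whose empirical Fourier coefficients are within $1/L$ of $\hat\nu(n)$ for $|n|\le L^2$. Cut $\{0,\ldots,p_j-1\}$ into $M$ intervals whose lengths differ by at most 1, and put $c_j(i)=\theta_s\lfloor i/\ell_j\rfloor$ on the $s$th interval. Choose the prime $p_j$ so large that the law of $(y_j(i))_{0\le i\le L}$ is within $1/L$ in total variation of the law of
\begin{equation}
\big(\Theta\lfloor(i+V)/\ell_j\rfloor\big)_{0\le i\le L},\label{ideal}
\end{equation}
where $\Theta$ is uniform on the list and $V$ is independent and uniform on $\{0,\ldots,\ell_j-1\}$. This is possible because, as $p_j\to\infty$, the interval containing $R_j$ and the residue of $R_j$ modulo $\ell_j$ become jointly uniform, while $R_j+L$ leaves that interval with probability at most $ML/p_j$.

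By (\ref{ideal}) and the Borel--Cantelli lemma, the following hold a.s. for all large $j$.

a) $y_j(i)=0$ for $0\le i\le2^{k_{j-1}}$.

b) $y_j(i)=\theta\lfloor(i+v)/\ell_j\rfloor$ for $0\le i\le2^{k_j}$, with some $\theta\in\bigcup_tJ_t$ and $0\le v<\ell_j$.

\noindent Let $U$ be uniform on $\T$ and independent of $R=(R_j)$. Identify $\T$ with $[0,1)$, and define
\[
\Phi_i=U+\sum_jy_j(i),\qquad e_i=F^{-1}(\Phi_i).
\]
By a), the sum has a.s. finitely many nonzero terms. The sequence $\{\Phi_i\}$ is the second coordinate of an orbit of the invertible measure preserving map $(R,U)\mapsto(R+\mathbf{1},U+\sum_jy_j(1))$. So $\{e_i\}$ is stationary with marginal $F$.

We now bound the covariances. Let $\ell_j^2\le n<\ell_{j+1}^2$ and $1\le|m|\le n$. The integer $q=\lfloor(n+V)/\ell_j\rfloor$ satisfies $\max(2,n^{1/4})\le q\le n$, so $|mq|\le L^2$. The independence of the stages, (\ref{ideal}) and Lemma 8 give
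\begin{equation}
|\E\chi(m(\Phi_n-\Phi_0))|\le|\E\chi(my_j(n))|\le\phi(n)+n^{-1/8}+3/L\le\phi(n)+4n^{-1/8}.\label{dec}
\end{equation}
Let $b_m$ be the Fourier coefficients of the indicator of $(0,F(t)]$. Then $\sum_{m\ne0}|b_m|^2\le1/4$ and $|b_m|\le1/(\pi|m|)$. Since $\Phi_0$ is independent of $\Phi_n-\Phi_0$,
\[
|r_t(n)|=\Big|\sum_{m\neq0}|b_m|^2\,\E\chi(m(\Phi_n-\Phi_0))\Big|\le\phi(n)/4+2n^{-1/8}.
\]
This is at most $\phi(n)$ for large $n$.

Next we check ergodicity by the argument of Anzai (1951). The rotation $R\mapsto R+\mathbf{1}$ is ergodic because the primes are distinct. Suppose that the map above had a nonconstant bounded invariant function. Its Fourier expansion in $U$ would give $m\ne0$ and a function $w$ with $|w|=1$ such that $\chi(m(\Phi_1-\Phi_0))=w(R+\mathbf{1})/w(R)$. Then $\E\chi(m(\Phi_n-\Phi_0))=\E\{w(R+n\mathbf{1})/w(R)\}$. This tends to 1 along $n=p_1\cdots p_j$, by continuity of translation in $L^2$, contradicting (\ref{dec}).

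By Lemma 5(ii), it remains to show that $\{\psi(e_i)\}$ is not good. By (\ref{id}) and (\ref{nd}), $\psi\circ F^{-1}$ is a nonzero element of $L^1(\T)$ with mean 0. So it has a nonzero Fourier coefficient at some $m\neq0$. The functions $f$ with $\{f(\Phi_i)\}$ good form a closed subspace of $L^1(\T)$. This subspace is translation invariant, since $\{\Phi_i+u\}$ has the same law as $\{\Phi_i\}$. If it contained $\psi\circ F^{-1}$, then by convolution it would contain $\chi(m\,\cdot)$. We show that it does not.

Match the $TP_j$ indices $k\in(k_{j-1},k_j]$ with the triples $(t,v,r)$, where $t\le T$, $0\le v<\ell_j$, and $r$ is a possible value of $(R_1,\ldots,R_{j-1})$. Do this in increasing order of $t$, so that $k\le k_{j-1}+tP_j$. Fix $\vartheta_t\in J_t$, and for $i\in B_k$ put
\[
\tilde y(i)=\sum_{l<j}\{c_l(r_l+i)-c_l(r_l)\}+\vartheta_t\lfloor(i+v)/\ell_j\rfloor,\qquad a_i=\chi(-m\tilde y(i)).
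\]
By a) and b), a.s. for each large $j$ one of the triples is correct. For its index $k$ and all $i\in B_k$, the distance from $\Phi_i-\tilde y(i)$ to $U$ is at most $|J_t|2^k\le2^{-j}$. Hence $\limsup_k|2^{-k}\sum_{i\in B_k}a_i\chi(m\Phi_i)|=1/2$ a.s., and (ii) follows.

\medskip
\ihead{Proof of Theorem 2.} Part (i) and the sufficiency in (ii) follow from Lemmas 6 and 5(i).

Suppose that $\sigma(A)>0$ for a microscopic Borel set $A$, and rescale so that $\sigma(\T)=1$. Let $\Theta$ have law $\sigma$, and let $U$ be independent and uniform. The sequence $e_i=\sqrt2\cos2\pi(U+i\Theta)$ is centred and stationary, with spectral measure $\sigma$. For each $r\ge0$ cover $A$ by arcs $J_{r,m}$ with $|J_{r,m}|\le(4^{-2^{r+1}})^m$. Every $k\ge1$ is uniquely of the form $2^r(2m-1)$, and then $|J_{r,m}|\le4^{-k}$. Choose $\vartheta_k\in J_{r,m}$ and put $a_i=\chi(-i\vartheta_k)$ for $i\in B_k$. On $\{\Theta\in A\}$,
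\[
\limsup_k\Big|2^{-k}\sum_{i\in B_k}a_i\chi(U+i\Theta)\Big|=1/2.
\]
The real and imaginary parts of $\{\chi(U+i\Theta)\}$ have the same law, so $\{e_i\}$ is not good. Lemma 5(ii) shows that (C) fails.

\medskip
\ihead{Proof of Theorem 3.} Let $\sigma$ be the spectral measure of $\{\xi_i\}$. By Ky Fan's maximum principle,
\begin{equation}
n\Lambda_n(m)=\max_{\mathcal V}\sum_{i\le n}\E(\Pi_{\mathcal V}\xi_i)^2,\label{pc}
\end{equation}
where $\Pi_{\mathcal V}$ is the orthogonal projection on a subspace $\mathcal V$, of dimension at most $m$, of the Gaussian space spanned by $\{\xi_i\}$. Hence $n\Lambda_n(m)$ is nondecreasing in $n$ and $\Lambda_{2n}(m)\le\Lambda_n(m)$. Also $\Lambda_n(lm)\le l\Lambda_n(m)$.

Put $D_k(u)=2^{-k}\sum_{i=1}^{2^k}\chi(iu)$. As $\vartheta$ runs through the midpoints of the arcs $I\in\mathcal{D}_k$, the vectors $2^{-k/2}(\chi(i\vartheta))_{i\le2^k}$ are orthonormal. At such a vector the covariance form equals $2^k\int|D_k(\theta-\vartheta)|^2d\sigma\ge2^k(4/\pi^2)\sigma(I)$. Ky Fan's principle therefore gives
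\begin{equation}
\sigma(A)\le3\Lambda_{2^k}(m)\quad\text{if $A$ is a union of at most $m$ arcs of }\mathcal{D}_k.\label{kf}
\end{equation}

\emph{Sufficiency.} Assume (\ref{ga}), and choose integers $s_k\ge0$ with $2^{s_k}/\log k\to\infty$ and $\Lambda_{2^k}(2^{s_k+4})\to0$. At each scale we separate the frequencies near which $\sigma$ is concentrated. With $|u|$ the distance to 0 in $\T$, put
\[
\kappa_k(u)=\min\{1,(2^k|u|)^{-2}\},\qquad\mu_k(\theta)=\int\kappa_k(\theta-\theta')\,d\sigma(\theta'),\qquad H_{ks}=\{\mu_k>2^{-s}\}.
\]
The sets $H_{ks}$ are symmetric, decrease in $k$ and increase in $s$, and $H_{k0}=\emptyset$. On an arc of $\mathcal{D}_k$ the function $\mu_k$ varies by a factor of at most 4, and $\int\mu_k\,d\theta\le4\cdot2^{-k}$. So $H_{ks}$ meets at most $2^{s+4}$ such arcs, and (\ref{kf}) gives $\sigma(H_{ks_k})\to0$. By (\ref{kf}) again, $\sigma$ has no atoms, so $\mu_k\downarrow0$ uniformly by Dini's theorem. Thus for fixed $s$ the set $H_{ks}$ is empty for large $k$.

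We claim that
\begin{equation}
\sup_s|Q_{ks}|\to0\ \text{ a.s.},\qquad\text{where }\ Q_{ks}=2^{-k}\sum_{i\le2^k}(\xi_i^{H_{ks}})^2-\sigma(H_{ks}).\label{qv}
\end{equation}
For centred jointly Gaussian variables, $\mathrm{Cov}(X^2,Y^2)=2(\E XY)^2$. It follows that $Q_{ks}\mapsto\sqrt2\,W_{ks}$ is a real linear isometry into $L^2(\sigma\times\sigma)$, where
\[
W_{ks}(\theta,\theta')=D_k(\theta-\theta')I(\theta,\theta'\in H_{ks}).
\]
Put $V_{ks}=Q_{k,s+1}-Q_{ks}$. The difference $W_{k,s+1}-W_{ks}$ vanishes unless one coordinate lies outside $H_{ks}$, and $|D_k|^2\le\kappa_k$. Hence
\[
\E V_{ks}^2\le4\int_{H_{ks}^c}\mu_k\,d\sigma\le4\cdot2^{-s}.
\]
Next, $|D_{k+1}(u)-D_k(u)|=|D_k(u)\sin(\pi2^ku)|\le\min\{\pi2^k|u|,(2^k|u|)^{-1}\}$. As $H_{ks}$ decreases in $k$, we get $\sum_k|W_{k+1,s}-W_{ks}|\le C$ pointwise. Since $|W_{ks}|\le1$, the isometry yields numbers $u_{js}\ge0$ with $\sum_ju_{js}\le C$ and $\E(V_{ls}-V_{ks})^2\le\sum_{k\le j<l}u_{js}$. Lemma 1(ii) and the two second moment bounds give
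\[
\E(V_{ls}-V_{ks})^6\le C2^{-s}\Big(\sum_{k\le j<l}u_{js}\Big)^2.
\]
By Lemma 1(i), $\E\sup_k|V_{ks}|\le C2^{-s/6}$, so $\sum_s\sup_k|V_{ks}|<\infty$ a.s. For fixed $s$, $V_{ks}=0$ for large $k$. Dominated convergence gives $\sum_s|V_{ks}|\to0$ a.s., which proves (\ref{qv}).

Let $f$ be bounded and 1-Lipschitz, and let $a_i\in[-1,1]$. Put $\xi_{ki}=\xi_i-\xi_i^{H_{ks_k}}$. By (\ref{qv}) and the Cauchy--Schwarz inequality, $2^{-k}\sum_{i\le2^k}|f(\xi_i)-f(\xi_{ki})|\to0$ a.s. Also $\E f(\xi_{k1})\to\E f(\xi_1)$. An arc of $\mathcal{D}_k$ that meets $H_{ks_k}^c$ has mass at most $2^{-s_k}$. So by Lemma 2 the covariance matrix of $(\xi_{ki})_{i\le2^k}$ has norm at most $14\cdot2^{k-s_k}$, and Lemma 1(iii) gives
\[
P\Big(\Big|2^{-k}\sum_{i\in B_k}a_i\{f(\xi_{ki})-\E f(\xi_{k1})\}\Big|>\varepsilon\Big)\le2\exp(-\varepsilon^22^{s_k}/28).
\]
This is summable in $k$, so $\{f(\xi_i)-\E f(\xi_1)\}$ is good. Lemma 4(ii) extends this to all integrable $f$, and Lemma 5(i) gives (C).

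\emph{Necessity.} Suppose that (\ref{ga}) fails. For $n\in B_K$ and large $K$ we have $\Lambda_n(m)\le2\Lambda_{2^K}(m)$ and $\lceil\log\log n\rceil\le\lfloor\log_2K\rfloor$. So there are $\eta>0$ and infinitely many $K$, each at least twice the previous one, with $\Lambda_{2^K}(\lfloor\log_2K\rfloor)\ge2\eta$.

Take such a $K$ and $K/2<k\le K$. By (\ref{pc}), stationarity and $\Lambda_{2n}\le\Lambda_n$, the Gaussian space contains a standard normal vector $\zeta_k$, of dimension at most $\log_2K$, for which the vectors $v_i=\E\xi_i\zeta_k$ satisfy $\sum_{i\in B_k}\|v_i\|^2\ge2\eta|B_k|$. Since $\|v_i\|\le1$, the set $B_k'=\{i\in B_k:\|v_i\|^2\ge\eta\}$ has at least $\eta|B_k|$ elements.

Put $f=\psi\circ g$ and $T_rf(y)=\E f(ry+\sqrt{1-r^2}\,\xi_1)$ for $0<r<1$. These operators are contractions of Gaussian $L^1$ with $T_rT_{r'}=T_{rr'}$, so $\|T_rf\|_1$ is nondecreasing in $r$. It is also positive. Indeed, up to a positive factor and a change of scale, $T_rf$ is the two-sided Laplace transform of the nonzero function $f(x)\exp\{-x^2/(2-2r^2)\}$. Define
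\[
a_i(y)=\mathrm{sgn}\,(T_{\|v_i\|/2}f)(v_i'y/\|v_i\|),\qquad Z_k(y)=|B_k|^{-1}\sum_{i\in B_k'}a_i(y)f(\xi_i).
\]
Let the $\tilde\zeta_k$ be standard normal vectors of the same dimensions as the $\zeta_k$, independent of each other and of $\xi$. Put $\zeta_k^*=(\zeta_k+\sqrt3\,\tilde\zeta_k)/2$. The standard normal variable $v_i'\zeta_k^*/\|v_i\|$ has correlation $\|v_i\|/2$ with $\xi_i$, so
\[
\E Z_k(\zeta_k^*)\ge\eta\|T_{\sqrt\eta/2}f\|_1=:2b>0.
\]
The $Z_k$ are dominated by the uniformly integrable averages $|B_k|^{-1}\sum_{i\in B_k}|f(\xi_i)|$. Hence $P(Z_k(\zeta_k^*)\ge b)\ge2c$ for some $c>0$ free of $k$ and $K$.

We now replace $\zeta_k^*$ by the independent guess $\tilde\zeta_k$. Put $q_k=P(Z_k(\tilde\zeta_k)\ge b\mid\xi)$. Given $\xi$, the vector $\zeta_k^*$ has a density with respect to the standard normal law. Let $M_k$ be its squared $L^2$ norm. A Gaussian integral gives $\E M_k=(4/3)^{\dim\zeta_k}\le K^{1/2}$. By the Cauchy--Schwarz inequality, $P(Z_k(\zeta_k^*)\ge b\mid\xi)\le(q_kM_k)^{1/2}$. Therefore
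\[
2c\le P(q_k>c^2K^{-1/2})+c.
\]
The thresholds $c^2K^{-1/2}$ have an infinite sum over the indices $k$ considered. By Lemma 3, $\sum q_k=\infty$ with positive probability. The events $\{Z_k(\tilde\zeta_k)\ge b\}$ are independent given $\xi$, so infinitely many of them occur with positive probability. By Fubini's theorem this remains true for some fixed values of the $\tilde\zeta_k$. Hence $\{\psi(e_i)\}$ is not good, and (C) fails by Lemma 5(ii).

Finally, let $\E\xi_0\xi_n\to0$. Let $A_k$ be the union of the $\lfloor k/9\rfloor$ arcs of $\mathcal{D}_k$ with the largest mass. By (\ref{dir}), $\sigma(A_k)\to0$. Split the covariance matrix into the parts due to $A_k$ and $A_k^c$, and bound the first by its trace and the second by Lemma 2. This gives $\Lambda_{2^k}(m)\le\sigma(A_k)+14m/\lfloor k/9\rfloor$, which implies (\ref{ga}).

\medskip
\ihead{Proof of Theorem 4.} Take nondecreasing integers $s_k\to\infty$ with $4\le s_k\le k+3$, and put
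\[
b_k=s_1\cdots s_k,\qquad m_k=2b_{k+s_k},\qquad C_k=(m_k,m_k+b_k].
\]
Then $C_{k-1}$ ends no later than $m_k/2$. Let $x_i=1$ on $\bigcup_kC_k$ and $x_i=0$ elsewhere. For $m_k+b_k\le n<m_{k+1}+b_{k+1}$,
\[
nd_n\le2m_{k+1}/b_k\le4(s_{2k+5})^{s_{2k+5}+1}.
\]
Let $s_k$ grow so slowly that the right side is $O(\inf_{n\ge k}\tau_n)$. Then $d_n=O(\tau_n/n)$.

The number $\omega(l)=\#\{k:b_k\le l<m_k/2\}$ tends to infinity with $l$. Choose increasing positive even integers $l_j$ with $\omega(l)\ge2^j$ for $l\ge l_j/2$. Let $P(L=l_j)=2^{-j}/l_j$ for $j\ge1$, and put the remaining mass at 1. Then
\begin{equation}
\E L<\infty,\qquad\sum_k\sum_{b_k\le l<m_k/2}P(L>l)=\E\sum_{l<L}\omega(l)=\infty.\label{ren}
\end{equation}
Take a stationary renewal process on $\mathbb{Z}$ with gaps distributed as $L$. At each renewal draw an independent value from $F$, and let $e_i$ keep that value until the next renewal. The errors are a function of a stationary Markov chain that regenerates with an aperiodic cycle length of finite mean. So they are strongly mixing.

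By (\ref{id}) and (\ref{nd}), $P(\psi(e_1)>0)>0$ and $\psi(e_1-\varepsilon)\to\psi(e_1)$ in $L^1$ as $\varepsilon\downarrow0$. Choose $0<\varepsilon\le\Delta$ and $c>0$ with $\alpha=P(\psi(e_1-\varepsilon)\ge2c)>0$. For $b_k\le l<m_k/2$ put $i=m_k+b_k-l$, so that $m_k/2<i\le m_k$. Let $A_i$ be the event that $i$ is a renewal time and
\[
\sum_{j<k}\sum_{h\in C_j}|\psi(e_h-\varepsilon)|\le cb_k.
\]
Since $\sum_{j<k}b_j=o(b_k)$, Markov's inequality gives $P(A_i)\ge1/(2\E L)$ for large $k$. Let $A_i^*$ be the event that $A_i$ occurs, the gap starting at $i$ exceeds $l$, and $\psi(e_i-\varepsilon)\ge2c$.

Let $\mathcal{F}_i$ be generated by the renewal times up to $i$, together with their values and the gaps that follow them. Then $A_i\in\mathcal{F}_{i-1}$, $A_i^*\in\mathcal{F}_i$ and
\[
P(A_i^*\mid\mathcal{F}_{i-1})=\alpha P(L>l)I(A_i).
\]
By (\ref{ren}), Lemma 3 and L\'evy's conditional Borel--Cantelli lemma, infinitely many $A_i^*$ occur with positive probability. On $A_i^*$ all errors in $C_k$ equal $e_i$, so $\sum_{h\le n}x_h\psi(e_h-\varepsilon)\ge cb_k>0$ for $n=m_k+b_k$. By convexity, $\hat\beta_n\ge\varepsilon$. This finishes the proof.

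\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anzai, H. (1951). Ergodic skew product transformations on the torus. \emph{Osaka Math. J.} 3, 83--99.
\item Appell, J., D'Aniello, E. and V\"ath, M. (2001). Some remarks on small sets. \emph{Ricerche Mat.} 50, 255--274.
\item Berlinet, A., Liese, F. and Vajda, I. (2000). Necessary and sufficient conditions for consistency of M-estimates in regression models with general errors. \emph{J. Statist. Plann. Inference} 89, 243--267.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
\item Conze, J.-P. (1973). Convergence des moyennes ergodiques pour des sous-suites. \emph{M\'em. Soc. Math. France} 35, 7--15.
\item Erd\H{o}s, P. and Taylor, S. J. (1957). On the set of points of convergence of a lacunary trigonometric series and the equidistribution properties of related sequences. \emph{Proc. London Math. Soc.} (3) 7, 598--615.
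\item Gallagher, P. X. (1967). The large sieve. \emph{Mathematika} 14, 14--20.
\item Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\item Kahane, J.-P. (1964). Sur les mauvaises r\'epartitions modulo 1. \emph{Ann. Inst. Fourier} 14, 519--526.
\item Lyons, R. (1986). The measure of non-normal sets. \emph{Invent. Math.} 83, 605--616.
\item Lyons, R. (1988). Strong laws of large numbers for weakly correlated random variables. \emph{Michigan Math. J.} 35, 353--359.
\item M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers. \emph{Z. Wahrsch. Verw. Gebiete} 35, 299--314.
\item Wang, X. H. and Hu, S. H. (2015). A note on the strong consistency of M-estimates in linear models. arXiv:1505.07178.
\item Wang, X. J., Hu, S. H., Ling, J. M., Wei, Y. F. and Chen, Z. Q. (2013). Strong consistency of M estimator in linear model for $\tilde\varphi$-mixing samples. \emph{Commun. Math. Res.} 29, 32--40.
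\item Wu, W. B. (2007). M-estimation of linear models with dependent errors. \emph{Ann. Statist.} 35, 495--521.
\item Zhao, L. C. (2002). Strong consistency of M-estimates in linear models. \emph{Sci. China Ser. A} 45, 1420--1427.
\end{list}
\end{document}
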